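# DETECTING WEAK ANOMALIES WITH UNKNOWN SHARED FEATURES: SHARP ASYMPTOTIC LIMITS AND THE ROLE OF LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We observe $L$ sequences, each of $n\le m$ samples from an alphabet of size $m$. Each sequence comes either from a known, roughly uniform distribution $\pi$, or from its own anomalous distribution at $\chi^2$-divergence at least $\rho^2$ from $\pi$. The deviations of all anomalies lie in one unknown $r$-dimensional feature space.

How many sequences must be misclassified? What is gained from labels? We answer these questions for weak anomalies, with $\rho\le\log^{-5}m$ and likelihood ratios within $\log^{-2}m$ of one. We assume that $\sqrt r\ll n\rho^2\ll\min(r,\sqrt m)$ by polylogarithmic factors, and that $L$ is polynomial in $m$ and much larger than $M=r^2m/(n^2\rho^4)$.

(i) The minimax number of errors is $(1+o(1))M$, with or without labels.

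(ii) A polynomial-time detector makes at most $(1+o(1))M$ errors if each label is revealed after its decision, and at most $(1+o(1))\sqrt{ML}$ errors without labels.

(iii) Without labels, every low-degree detector has worst-case squared error at least $(1-o(1))\sqrt{ML}$.

***Index Terms*—** Feature extraction, composite hypothesis testing, small sample, mistake bound, statistical-computational gap

## 1. INTRODUCTION

A short sequence over a large alphabet may be impossible to test for anomaly on its own, yet easy to test once the right features are known. Huang and Meyn [1] showed that features can be learned by pooling short sequences from many *different* anomalies. In their model a feature is a symbol, every training sequence is known to be anomalous, and the goal is to recover the relevant symbols. They determine the order of the number of sequences required.

The purpose of learning features is to catch anomalies, and this raises a difficulty. If anomalies cannot be recognized until the features are known, it is unclear where labeled anomalies would come from. We therefore remove the training set. The detector receives a mixture of normal and anomalous sequences and is charged for each one it misclassifies. We also allow a feature to be any function on the alphabet, as in the mismatched test [2, 3].

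For weak anomalies, in the small-sample regime of Assumptions 1–4, the answer depends on a single number $M$.

(i) **Fundamental limit.** Asymptotically $M$ errors are unavoidable in the worst case, even if the label of every other sequence is disclosed. The same number is achievable with no labels, even among polynomially many normal sequences.

(ii) **Efficient algorithms.** A spectral detector that learns only from sequences it did not flag attains $M$ with label feedback, and $\sqrt{ML}$ without it.

(iii) **Computational limit.** No label-free detector of low degree improves on $\sqrt{ML}$, even by a constant factor.

Thus labels have no first-order effect on the minimax risk, but they allow an efficient algorithm to attain it.

### 1.1. Related work

Testing one sparsely sampled sequence against all alternatives is treated in [4]. Fithian and Ting [5] learn a low-dimensional family of local alternatives from related experiments by a spectral method. They prove consistency when the dimension of the basis grows slowly. Universal outlier hypothesis testing [6] finds anomalous sequences without labels, but concerns a fixed alphabet and error exponents. These works do not determine the number of errors when the alphabet and the number of features both grow.

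Yi et al. [7] observed that supervision can reduce computation without changing the statistical rate. Their result is for sparse Gaussian detection in the statistical query model. Computational gaps in Gaussian clustering are studied in [8]. Our results give leading constants, and they hold over all configurations of anomalies in the feature space, with no diversity or eigenvalue condition.

The proofs draw on several known ideas:

- the spectral transition of spiked matrices [9, 10] and spectral universality [11];
- the second moment method for spiked models [12] and the planting argument of [13];
- enlarging a feature space only on examples it fails to explain [14];
- sample compression [15];
- the cumulant bound of Schramm and Wein [16], in the dual form of Sohn and Wein [17], who also obtained sharp low-degree thresholds for spiked Wigner matrices of growing rank.

## 2. MODEL AND DEFINITIONS

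### 2.1. Anomalies and features

Let $\pi$ be a known distribution on $[m]$. Let $H\subset\mathbb R^m$ be the orthogonal complement of the vector $\sqrt\pi$. We identify $H$ with $\mathbb R^d$, where $d=m-1$. Define
$$\varphi(y)=e_y/\sqrt{\pi(y)}-\sqrt\pi\in H .$$
Then $\mathsf E_\pi\varphi=0$ and $\mathsf E_\pi\varphi\varphi^{\top}=I$. The *deviation* of a distribution $\mu$ is $\delta=\mathsf E_\mu\varphi$. It satisfies
$$\mu(y)/\pi(y)=1+\langle\delta,\varphi(y)\rangle,\qquad \|\delta\|^2=\chi^2(\mu\|\pi).$$

A *feature space* is a subspace $V\subset H$ of dimension $r$. An *anomaly* for $V$ is a distribution whose deviation satisfies
$$\delta\in V,\qquad \|\delta\|\ge\rho,\qquad \max_y|\langle\delta,\varphi(y)\rangle|\le\kappa. \tag{1}$$
The last condition gives $\|\delta\|\le\kappa$ and
$$(1-\kappa)I\preceq\mathsf{Cov}_\mu(\varphi)\preceq\mathsf E_\mu\varphi\varphi^\top\preceq(1+\kappa)I. \tag{2}$$
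In [1], the feature space consists of the deviations supported on a set of relevant symbols.

### 2.2. Detectors

A *stream* is a list $\mu^{(1)},\dots,\mu^{(L)}$ in which each entry is either $\pi$ (label $b_l=0$) or an anomaly (label $b_l=1$), with the same $V$ for all anomalies. The number of anomalies is arbitrary. Independently for each $l$, we observe $n$ i.i.d. samples from $\mu^{(l)}$.

A detector knows $\pi,r,\rho$ and outputs real numbers $\hat b_l$. Its risk is
$$\mathsf R=\sup_{V,\ \text{streams}}\ \mathsf E\sum_{l=1}^L(\hat b_l-b_l)^2 .$$
All detectors that we construct output values in $\{0,1\}$, so their risk is the worst-case expected number of errors.

A detector is *label-free* if it uses only the samples. It is *online with feedback* if $\hat b_l$ uses only the first $l$ sequences and $b_1,\dots,b_{l-1}$. It is *label-aided* if $\hat b_l$ may use all samples and all labels other than $b_l$. The last class contains the first two.

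A label-free detector has *degree $D$* if each $\hat b_l$ is a sum of functions of at most $D$ of the $nL$ samples. This is the coordinate degree of [18]. It includes all polynomials of degree $D$ in the symbol counts.

## 3. MAIN RESULTS

All limits are taken as $m\to\infty$. Write
$$\lambda=\log m,\qquad a=n\rho^2,\qquad M=\frac{r^2m}{n^2\rho^4}=\frac{r^2m}{a^2}.$$
We make four assumptions, with constants $c_1,c_2,c_3>0$. First, samples are small and $\pi$ is roughly uniform.

**Assumption 1.** $n\le m$ and $c_2/m\le\pi(y)\le c_1/m$ for all $y$.

Second, anomalies are weak.

**Assumption 2.** $\kappa=\lambda^{-2}$ and $\rho\le\lambda^{-5}$.

Third, a sequence is long enough to be tested when $V$ is known. It is too short to be tested without $V$, and too short for its deviation to be estimated.

**Assumption 3.** $\lambda^{6}\sqrt r\le a\le\lambda^{-10}\min(r,\sqrt m)$.

Fourth, the stream is long.

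**Assumption 4.** $L/M\to\infty$ and $L\le m^{c_3}$.

These imply $\lambda^{32}\le r\le m\lambda^{-32}$ and $M\ge m\lambda^{20}$.

**Theorem 1.** *Under Assumptions 1–4:*

(i) *Every label-aided detector has $\mathsf R\ge(1-o(1))M$.*

(ii) *There is a label-free detector with $\mathsf R\le(1+o(1))M$.*

(iii) *There is a polynomial-time online detector with feedback that has $\mathsf R\le(1+o(1))M$.*

**Theorem 2.** *Under Assumptions 1–4:*

(i) *There is a polynomial-time label-free detector with $\mathsf R\le(1+o(1))\sqrt{ML}$.*

(ii) *Every label-free detector of degree $D=o(D_*)$ has $\mathsf R\ge(1-o(1))\sqrt{ML}$, where*
$$D_*=\min\{(m/a^2)^{1/6},\ r/\lambda^2,\ 1/(\rho^2\lambda^6)\}\ \ge\ \lambda^{10/3}.$$

Some remarks follow.

(i) Take $n=r=m^{1/2}$, $\rho^2=m^{-1/6}$ and $L=m^2$. The minimax number of errors is asymptotic to $m^{4/3}$. The label-free spectral detector makes at most $(1+o(1))m^{5/3}$ errors, and no detector of degree $o(m^{1/18})$ has asymptotically smaller risk.

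(ii) For deviations of equal size on the relevant symbols, the threshold of [1] reads $L\asymp r^2\log m/(n^2\rho^4)$ in our notation. In $M$, the factor $\log m$ becomes $m$, the cost of describing an arbitrary feature. In that model $n=o(m)$ forces $a=o(r)$, so our condition $a\ll r$ is the analogous small-sample condition.

(iii) Theorem 2(ii) is an unconditional statement about low-degree detectors. For general polynomial-time algorithms it is only evidence, and such evidence can fail [19].

## 4. PROOF OF THE HARDNESS RESULTS

Fix $\eta\in(0,1/4)$. In each proof we bound the Bayes risk under a prior on streams, and then let $\eta\downarrow0$. Constants $c,C$ may depend on $c_1,c_2,c_3,\eta$.

### 4.1. Arbitrary detectors

Let $U$ be a uniformly random $d\times r$ matrix with orthonormal columns. Let the $z_l$ be independent and uniform on the unit sphere of $\mathbb R^r$. Let the $b_l$ be independent Bernoulli variables with mean $p=(1-3\eta)M/L=o(1)$. Put $\delta_l=b_l\rho Uz_l$, but replace $\delta_l$ by $0$ if it violates the last condition in (1).

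By concentration on the sphere, some replacement occurs with probability at most $2mLe^{-c\kappa^2/\rho^2}=o(1/L)$. We may clip outputs to $[0,1]$. Treating the $b_l$ as the true labels therefore changes the risk by $o(1)$.

Let $\ell_U$ be the likelihood ratio, with respect to $\pi^n$, of a sequence with $b_l=1$ given $U$. Define
$$K(U,U')=\mathsf E_{\pi^n}[\ell_U\ell_{U'}],\qquad F=d\,\|U^\top U'\|_F^2 .$$

**Lemma 1.** *Uniformly in $U,U'$, we have $1\le K\le\exp\{(1+o(1))F/(2M)\}$. For independent uniform $U,U'$ and large $m$,*
$$\mathsf E\,e^{(1-\eta/2)F/2}\le(4/\eta)^{r^2/2}. \tag{3}$$

*Proof.* Let $B=U^\top U'$. We have $K=\mathsf E(1+\langle\delta,\delta'\rangle)^n$, where $\delta,\delta'$ are independent deviations generated from $U,U'$. The inner product has a symmetric law, and replacement only reduces its absolute value. Hence
$$1\le K\le\mathsf E\cosh(n\langle\delta,\delta'\rangle)\le \mathsf E\,e^{a z^\top Bz'}.$$
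The sphere satisfies $\mathsf Ee^{\langle v,z\rangle}\le e^{\|v\|^2/(2r)}$. So we may replace $z$, and then $z'$, by $N(0,I/r)$ vectors. This gives $K\le\det(I-(a/r)^2BB^\top)^{-1/2}$. The first claim follows because $\|B\|\le1$ and $a/r\to0$.

For (3), write a standard Gaussian $d\times r$ matrix as $G=U(G^\top G)^{1/2}$, where the two factors are independent. Rotation invariance gives $\mathsf E[G\mid U]=\gamma U$ for a scalar $\gamma$. Gordon's bound on the expected smallest singular value [20] gives $\gamma\ge\sqrt d-\sqrt r$, so $\gamma^2\ge(1-o(1))d$. By Jensen's inequality, for $0<s<1$,
$$\mathsf E\,e^{s\gamma^2\|B\|_F^2/2}\le\mathsf E\,e^{s\|G^\top U'\|_F^2/2}=(1-s)^{-r^2/2}.$$
Take $s=1-\eta/4$. □

**Lemma 2.** *Let $X$ consist of $N\le(1-2\eta)M$ sequences with label $1$, and let $Y$ be one further sequence. The laws of $(X,Y)$ under the two possible labels of $Y$ are at total variation distance $o(1)$, uniformly in $N$.*

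*Proof.* Given $X$, the $\chi^2$-divergence of an anomalous $Y$ from $\pi^n$ is $\mathsf E[K-1\mid X]$, where $U,U'$ are independent draws from the posterior. It suffices to show that this tends to zero in probability.

Let $F_0=C_0r^2$ for a large constant $C_0$. Pairs with $F\le F_0$ contribute at most $e^{F_0/M}-1=e^{C_0a^2/m}-1=o(1)$.

For the remaining pairs, let $Z$ be the marginal likelihood ratio of $X$ with respect to $\pi^{nN}$. Then $\mathsf P\{Z<e^{-r^2}\}\le e^{-r^2}$. Writing out the two posteriors and changing measure to $\pi^{nN}$ gives
$$\mathsf E\Big[\mathbb I\{Z\ge e^{-r^2}\}\,\mathsf E[K\,\mathbb I\{F>F_0\}\mid X]\Big]\le e^{r^2}\,\mathsf E\big[K^{N+1}\mathbb I\{F>F_0\}\big].$$
On the right, $U,U'$ are independent and uniform. Lemma 1 gives $K^{N+1}\le e^{(1-\eta)F/2}$. By (3), the right side is at most $e^{r^2-\eta F_0/4}(4/\eta)^{r^2/2}$. This tends to zero for large enough $C_0$. □

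*Proof of Theorem 1(i).* Fix $l$ and condition on the other labels. With probability $1-o(1)$, at most $(1-2\eta)M$ of them equal $1$. The other normal sequences carry no information. By Lemma 2, the laws $\mathsf P_0,\mathsf P_1$ of the data under $b_l=0,1$ are then at distance $o(1)$. The conditional loss on sequence $l$ is
$$p\,\mathsf E_1(1-\hat b_l)^2+(1-p)\,\mathsf E_0\hat b_l^2 .$$
If $\mathsf P_0\{\hat b_l>\eta\}\ge\sqrt p$, the second term exceeds $p$ for large $m$. Otherwise $\mathsf P_1\{\hat b_l>\eta\}=o(1)$, and the first term is at least $(1-o(1))(1-\eta)^2p$. Summing over $l$ gives $\mathsf R\ge(1-o(1))(1-\eta)^2(1-3\eta)M$. □

### 4.2. Low-degree detectors

Index the samples by positions $t\in[L]\times[n]$. Let $Y_t$ be the sample at position $t$, and let $\delta_t$ be the deviation of its sequence. For a set $T$ of positions, let $\Xi_T\in H^{\otimes T}$ be the joint cumulant tensor of $b_1$ and $(\delta_t)_{t\in T}$. Tensor norms are Euclidean.

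**Lemma 3.** *Under any prior on streams, a detector of degree $D$ satisfies*
$$\mathsf E(\hat b_1-b_1)^2\ge\mathsf Eb_1-\sum_{|T|\le D}(1-\kappa)^{-|T|}\|\Xi_T\|^2 .$$

*Proof.* Given the stream, let $\Sigma_t=\mathsf{Cov}(\varphi(Y_t))$ and $\psi_t=\Sigma_t^{-1}(\varphi(Y_t)-\delta_t)$. Conditionally, the $\psi_t$ are independent and centered, and $\mathsf E\,\psi_t\varphi(Y_t)^\top=I$. By (2), $\mathsf E\,\psi_t\psi_t^\top\preceq(1-\kappa)^{-1}I$. Put
$$u=\sum_{|T|\le D}\Big\langle\Xi_T,\bigotimes_{t\in T}\psi_t\Big\rangle .$$
For $|T'|\le D$, the moment-cumulant recursion gives
$$\mathsf E\Big[u\bigotimes_{t\in T'}\varphi(Y_t)\Big]=\sum_{T\subseteq T'}\Xi_T\otimes\mathsf E\bigotimes_{t\in T'\setminus T}\delta_t=\mathsf E\Big[b_1\bigotimes_{t\in T'}\varphi(Y_t)\Big].$$
The entries of the tensors $\bigotimes_{t\in T'}\varphi(Y_t)$ span the functions of degree $D$. Thus $\mathsf E[u\hat b_1]=\mathsf E[b_1\hat b_1]$, and
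$$\mathsf E(\hat b_1-b_1)^2=\mathsf E(\hat b_1-u)^2+\mathsf Eb_1-\mathsf Eu^2 .$$
The terms of $u$ are orthogonal, so $\mathsf Eu^2$ is at most the stated sum. □

We may assume $D\ge2$. Consider the following Gaussian model. The $d\times r$ matrix $U$ has i.i.d. $N(0,1/d)$ entries, $z_l\sim N(0,I_r)$, and $b_l$ is Bernoulli with mean
$$p=(1+\eta)^{-3}\sqrt{M/L}=o(1).$$
All these variables are independent. Put $\rho_1=(1+\eta)\rho$, $v_l=b_lz_l$ and $\delta_l=\rho_1Uv_l/\sqrt r$. Denote the cumulant tensors of this model by $\tilde\Xi_T$. We will enforce (1) afterwards by conditioning.

**Lemma 4.** *If $D^6a^2/m\to0$, then $\sum_{0<|T|\le D}(1-\kappa)^{-|T|}\|\tilde\Xi_T\|^2=o(p^2)$.*

*Proof.* **Step 1: reduction to multigraphs.** Given all $(b_l,z_l)$, the deviations are jointly Gaussian and centered, with cross-covariances $\rho_1^2\langle v_l,v_{l'}\rangle I/(rd)$. By the law of total cumulance [21], $\tilde\Xi_T=0$ when $|T|$ is odd. For $|T|=2k$,
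$$\tilde\Xi_T=\Big(\frac{\rho_1^2}{rd}\Big)^k\sum_\omega c(\Gamma_\omega)E_\omega .$$
Here $\omega$ ranges over the pairings of $T$, and $E_\omega$ is the tensor product of identity matrices along the pairs. The multigraph $\Gamma_\omega$ has one edge for each pair, joining the two sequences that contain its positions. Loops are allowed. The number $c(\Gamma)$ is the joint cumulant of $b_1$ and the variables $\langle v_l,v_{l'}\rangle$, one for each edge $ll'$.

The Gram matrix of the $E_\omega$ has nonnegative entries. By Wick's formula, each row sums to $\mathsf E\|N(0,I_d)\|^{2k}\le(d+D)^k$. Therefore
$$\Big\|\sum_\omega c(\Gamma_\omega)E_\omega\Big\|^2\le(d+D)^k\sum_\omega c(\Gamma_\omega)^2 .$$
At most $n^{2k}$ pairs $(T,\omega)$ give the same multigraph. Put $M_1=M/(1+\eta)^5$. For large $m$, the sum in the lemma is at most
$$\sum_{1\le k\le D/2}\ \sum_{\Gamma\text{ with }k\text{ edges}}M_1^{-k}c(\Gamma)^2. \tag{4}$$

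**Step 2: counting.** By independence, $c(\Gamma)=0$ unless $\Gamma$ is connected and contains vertex $1$. By the symmetry $z_l\to-z_l$, it also vanishes unless all degrees are even.

Suppose such a $\Gamma$ has $s$ vertices and $k=s+j$ edges, so that $j\ge0$. It is determined by an Euler circuit starting at vertex $1$. Before its last step, this circuit makes $s-1$ visits to new vertices and $j$ visits to old ones. There are therefore at most $L^{s-1}D^{2j}$ such multigraphs.

**Step 3: the size of $c(\Gamma)$.** Expand the cumulant as a sum over partitions $\mathcal P$ of products of moments. The coefficients have absolute value $(|\mathcal P|-1)!$. Evaluate each moment by Wick's formula in the $z_l$. A resulting term is specified by two choices:

- a pairing of the half-edges at each vertex, which splits $\Gamma$ into some number $q$ of closed trails;
- a partition of these trails together with $b_1$.

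Apart from its coefficient, the term is at most $p^sr^q$. The number of pairings is $\prod_l(\deg l-1)!!\le D^j$. Edge-disjoint closed trails are independent in the cycle space, so $q\le k-s+1=j+1$. For a fixed pairing, the absolute coefficients sum to at most $(q+1)^q\le D^q$. Hence
$$|c(\Gamma)|\le p^s(D^2r)^{j+1}.$$
It follows that (4) is at most
$$p^2\sum_{s\ge1}\Big(\frac{Lp^2}{M_1}\Big)^{s-1}\sum_{j\ge0}\Big(\frac{D^6r^2}{M_1}\Big)^{j+1}.$$
Since $Lp^2/M_1=1/(1+\eta)$ and $r^2/M=a^2/m$, this is $o(p^2)$. □

*Proof of Theorem 2(ii).* Let $\mathcal E$ be the event that every vector $\rho_1Uz_l/\sqrt r$ satisfies the two inequalities in (1). Gaussian tail bounds and $D=o(D_*)$ give
$$\mathsf P(\mathcal E^c)\le CmL\,e^{-c\min(r,\kappa^2/\rho^2)}\le e^{-D\lambda^2}.$$
Conditioning on $\mathcal E$ gives a prior on valid streams, and the labels remain i.i.d.

Let $X$ be a tensor product of at most $D$ deviations, possibly multiplied by $b_1$. On $\mathcal E$ we have $\|X\|\le1$. In the Gaussian model, $\mathsf E\|\delta_l\|^{2q}\le(9\rho_1^2)^q$ for $q\le r$, so Hölder's inequality gives $\mathsf E\|X\|^2\le1$. Conditioning therefore changes $\mathsf EX$ by at most $2\mathsf P(\mathcal E^c)^{1/2}$ in norm. The partition formula for cumulants then gives
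$$\|\Xi_T-\tilde\Xi_T\|\le2(D+1)^{D+1}e^{-D\lambda^2/2}.$$
There are $e^{O(D\lambda)}$ sets $T$, and $p^2\ge1/L$. So the conclusion of Lemma 4 also holds for the conditioned prior.

Since $\Xi_\emptyset=p$, Lemma 3 gives $\mathsf E(\hat b_1-b_1)^2\ge p-(1+o(1))p^2$. The same bound holds for every sequence. Hence $\mathsf R\ge(1-o(1))(1+\eta)^{-3}\sqrt{ML}$. □

## 5. DETECTION ALGORITHMS

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $m$, uniformly over streams. We may intersect polynomially many such events when their bounds are uniform. Their failure adds $o(1)$ to the risk of a $\{0,1\}$-valued detector.

### 5.1. The detectors

For samples $y_1,\dots,y_k$, define
$$A(y)=\frac1{k(k-1)}\sum_{i\ne i'}\varphi(y_i)\varphi(y_{i'})^\top ,$$
which is an unbiased estimate of $\delta\delta^\top$.

From each sequence set aside a *testing part*, made of $\lceil\lambda^3\rceil$ groups of $k=\lfloor n/\lambda^4\rfloor$ samples. The remaining $n_1=(1-o(1))n$ samples form the *learning part*.

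Let $\tau=\rho^2/\lambda$. An orthogonal projector $P$ of rank $r$ *flags* a sequence if $\operatorname{tr}(PA(y))>\tau$ for more than half of its testing groups $y$.

For $\mathcal A\subseteq[L]$, sum the matrices $A(\cdot)$ of the learning parts of the sequences in $\mathcal A$. Let $P(\mathcal A)$ project onto the top $r$ eigenvectors of this sum, with ties broken by a fixed rule.

**Online detector.** Start with $\mathcal A=\emptyset$. For $l=1,\dots,L$, output $1$ if $P(\mathcal A)$ flags sequence $l$. Otherwise output $0$ and *retain* the sequence by adding $l$ to $\mathcal A$. In the version with feedback, an unflagged sequence is retained only if $b_l=1$. Both versions need at most $L$ eigendecompositions.

**Exhaustive detector.** For each $\mathcal A$ with $|\mathcal A|\le2M$, let $\mathcal F(\mathcal A)$ be the set of sequences flagged by $P(\mathcal A\cap[u])$ for some $0\le u\le L$. Output $1$ exactly on a largest set $\mathcal F(\mathcal A)$. This detector is label-free.

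**Lemma 5.** *Let $P$ be a fixed projector of rank $r$, and let $m$ be large. A normal sequence is flagged with probability at most $e^{-\lambda^3/8}$. An anomaly with $\|P\delta\|^2\ge2\tau$ goes unflagged with probability at most $e^{-\lambda^3/8}$.*

*Proof.* The U-statistic $\operatorname{tr}(PA(y))$ has mean $\|P\delta\|^2$. By (2), its variance is at most $C(\|P\delta\|^2/k+r/k^2)$. Assumption 3 gives $k\tau\ge\lambda\sqrt r/2$. By Chebyshev's inequality, each group errs with probability at most $1/4$. Apply Hoeffding's inequality to the groups. □

Put $N_0=\lceil M/\lambda\rceil$. All three achievability results follow from one mistake bound, proved in Section 5.3.

**Proposition 1.** *In either version of the online detector, let $x$ be the number of missed anomalies and $N_*$ the number of retained sequences. For each fixed $\epsilon>0$, w.o.p. no normal sequence is flagged and*
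$$x\le N_0+(1+\epsilon)\sqrt{MN_*}.$$

*Proof of Theorems 2(i) and 1(iii).* Without feedback, use $N_*\le L$. With feedback $N_*=x$, so $x\le((1+\epsilon)^2+o(1))M$. Let $\epsilon\downarrow0$. □

*Proof of Theorem 1(ii).* Condition on all learning parts and fix $\mathcal A$. By Lemma 5, the normal sequences belong to $\mathcal F(\mathcal A)$ independently, each with probability at most $q=(L+1)e^{-\lambda^3/8}$. The probability that at least $N_0$ of them belong is at most $(Lq)^{N_0}\le e^{-M\lambda^2/9}$. There are $e^{O(M\lambda)}$ candidates $\mathcal A$. So w.o.p. every $\mathcal F(\mathcal A)$ contains fewer than $N_0$ normal sequences.

Let $\mathcal A_*$ be the set that the detector with feedback would retain on the same data. For fixed $\epsilon\in(0,1)$, w.o.p. $|\mathcal A_*|\le(1+\epsilon)M$, so $\mathcal A_*$ is a candidate. Every anomaly $l\notin\mathcal A_*$ is flagged by $P(\mathcal A_*\cap[l-1])$.

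If the stream has $L_1$ anomalies, the selected set therefore has at least $L_1-|\mathcal A_*|$ elements, and fewer than $N_0$ of them are normal. The number of errors is at most $|\mathcal A_*|+2N_0\le(1+\epsilon+o(1))M$. □

### 5.2. What the retained sequences reveal

We first state the two matrix inequalities that we need.

**Fact A** [22]. *Let $X_i$ be symmetric $d\times d$ martingale differences with $\|X_i\|\le1/\theta$. For fixed $N$, with probability at least $1-de^{-u}$,*
$$\sum_{i\le N}X_i\preceq\theta\sum_{i\le N}\mathsf E_{i-1}X_i^2+(u/\theta)I .$$
This is Markov's inequality for the supermartingale $\operatorname{tr}\exp(\theta\sum X_i-\theta^2\sum\mathsf E_{i-1}X_i^2)$.

**Fact B** [11, Section 2.2.1]. *Let $X=Z_0+\sum_i Z_i$, where $Z_0$ is deterministic, the $Z_i$ are independent and centered, and all are symmetric $d\times d$ matrices. Let $G$ be Gaussian with the same mean and entry covariances. Put*
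$$\sigma^2=\|\mathsf E(X-Z_0)^2\|,\quad \sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathsf E|\langle v,(X-Z_0)w\rangle|^2,\quad \bar R^2=\mathsf E\max_{i\ge1}\|Z_i\|^2 .$$
*Let $R\ge(\bar R\sigma)^{1/2}+\sqrt2\bar R$ and $u\ge0$. With probability at least $1-de^{-u}$, either $\max_{i\ge1}\|Z_i\|>R$, or the spectra of $X$ and $G$ are within Hausdorff distance $C(\sigma_*u^{1/2}+R^{1/3}\sigma^{2/3}u^{2/3}+Ru)$. Here $C$ is universal.*

A learning part is never used before its sequence is retained, so we may generate it at that moment. Number the retained sequences $i=1,2,\dots$, and pad the list with normal sequences to length $L$. Let $\delta_i$ and $A_i$ be their deviations and learning-part matrices. Then $\delta_i$ is determined before $A_i$ is drawn. Define
$$S_N=\sum_{i\le N}\delta_i\delta_i^\top,\qquad \sigma_N=\sqrt{\frac{Nd}{n_1(n_1-1)}}.$$
For $N_0\le N\le L$ we have $N\ge m\lambda^{19}$, and so
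$$\frac m{n\sigma_N}\le\lambda^{-9},\qquad\sigma_N\ge\lambda^9,\qquad \frac{r\sigma_N}{\rho^2}=(1+o(1))\sqrt{MN}. \tag{5}$$

In the next three lemmas, fix such an $N$. Write $S=S_N/\sigma_N$ and $\hat A=\sum_{i\le N}A_i/\sigma_N$.

**Lemma 6.** *There is a coupling under which $\hat A=S+W+\Delta$ with the following properties. The matrix $W$ equals $\sum_{i\le N}A_i^0/\sigma_N$, where the $A_i^0$ are computed from independent normal learning parts. W.o.p., $\pm\Delta\preceq C\lambda^{-1/4}(I+S)$.*

*Proof.* Couple each sample $Y\sim\mu$ with a sample $Y^0\sim\pi$ as follows. With probability $1-\kappa$, put $Y=Y^0$. Otherwise draw $Y$ independently from $(\mu-(1-\kappa)\pi)/\kappa$, a distribution bounded by $2\pi$. The samples $Y^0$ have law $\pi$ whatever the past, so they are i.i.d.

The matrices $D_i=A_i-\delta_i\delta_i^\top-A_i^0$ are martingale differences. To bound their conditional variances, fix $i$ and drop this index. For each sample put $\xi=\varphi(Y)-\delta$, $\xi^0=\varphi(Y^0)$ and $\zeta=\xi-\xi^0$. These vectors are centered, with covariances at most $2I$, $I$ and $6\kappa I$. Let $\bar\xi$ be the average of the $\xi$'s. Then
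$$D=\delta\bar\xi^\top+\bar\xi\delta^\top+\frac1{n_1(n_1-1)}\sum_{t<t'}(Q_{tt'}+Q_{tt'}^\top),\qquad Q_{tt'}=\zeta_t\xi_{t'}^\top+\xi^0_t\zeta_{t'}^\top .$$
Products of terms with different pairs $\{t,t'\}$ have mean zero. Use $(Q+Q^\top)^2\preceq2(QQ^\top+Q^\top Q)$, $\|\delta\|\le\kappa$ and $n\le m$ to obtain
$$\mathsf E_{i-1}D_i^2\preceq C\frac mn\delta_i\delta_i^\top+C\frac{\kappa m}{n^2}I .$$
By (5), $\sum_{i\le N}\mathsf E_{i-1}(D_i/\sigma_N)^2\preceq C\lambda^{-2}(I+S)$.

We always have $\|A_i\|,\|A_i^0\|\le m/c_2$. Except with conditional probability $e^{-\lambda^2}$, no symbol occurs more than $\lambda^2$ times in either of the coupled learning parts. On that event $\|\sum_t\varphi(Y_t)\|^2\le Cmn\lambda^2$, and the same holds for $Y^0$. This gives
$$\|A_i\|,\ \|A_i^0\|\le Cm\lambda^2/n\le C\lambda^{-7}\sigma_N. \tag{6}$$

Multiply $D_i$ by the indicator of that event and recenter it. This does not increase its conditional second moment. W.o.p. it changes $\sum_iD_i$ by at most $CLme^{-\lambda^2}$ in norm. Apply Fact A to the resulting differences divided by $\pm\sigma_N$, with $\theta=\lambda^{3/2}$ and $u=\lambda^{5/4}$. □

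Let the columns of $U$ be an orthonormal basis of $V$. Let $\nu$ be the semicircle law on $[-2,2]$, and let $g(z)=\int(z-w)^{-1}\nu(dw)$, so that $g+1/g=z$. Write $X\approx X'$ if, for every fixed $\epsilon>0$, w.o.p. $\|X-X'\|\le\epsilon$.

**Lemma 7.** *For fixed $\epsilon>0$, w.o.p. $\|W\|\le2+\epsilon$. For every fixed continuous $f:\mathbb R\to\mathbb C$, we have $U^\top f(W)U\approx(\int f\,d\nu)I$.*

*Proof.* For symmetric $B$, we have $\mathsf{Var}\operatorname{tr}(BA^0_i)=2\|B\|_F^2/(n_1(n_1-1))$. So the Gaussian matrix $G$ with the covariances of $W$ is the Gaussian orthogonal ensemble with off-diagonal variance $1/d$.

By (6) and its failure probability, $\bar R\le C\lambda^{-7}$. Also $\sigma=1+o(1)$ and $\sigma_*=O(d^{-1/2})$. Apply Fact B with $R=\lambda^{-3}$ and $u=\lambda^{5/4}$. For each fixed real $\beta$, w.o.p.
$$\text{the spectra of }W+\beta UU^\top\text{ and }G+\beta UU^\top\text{ are within distance }o(1). \tag{7}$$

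It is standard [20, 23] that w.o.p. $\|G\|\le2+\epsilon$, and that $d^{-1}\operatorname{tr}(z-G)^{-1}\approx g(z)$ for fixed $z>4$. Taking $\beta=0$ in (7) proves the first claim.

The eigenvectors of $G$ are uniformly distributed and independent of its eigenvalues. Condition on eigenvalues in $[-3,3]$. For a fixed unit vector $v$, concentration on the sphere shows that $v^\top(z-G)^{-1}v$ is within $\epsilon$ of the normalized trace, except with probability $2e^{-c\epsilon^2d}$. Take a union bound over a $1/4$-net of the unit sphere of $V$, of size $9^r=e^{o(d)}$. This gives
$$U^\top(z-G)^{-1}U\approx g(z)I. \tag{8}$$

We now transfer (8) to $W$. Let $1/\beta$ be any eigenvalue of $U^\top(z-W)^{-1}U$. Then $\beta\in[z-3,z+3]$, and $z$ is an eigenvalue of $W+\beta UU^\top$. Round $\beta$ to a point $\beta'$ of a fixed $\epsilon$-grid in this interval. By (7), $G+\beta'UU^\top$ has an eigenvalue $z'$ within $2\epsilon$ of $z$. Hence $1/\beta'$ is an eigenvalue of $U^\top(z'-G)^{-1}U$. By (8), $|1/\beta-g(z)|=O(\epsilon)$.

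This proves the second claim for $f(w)=1/(z-w)$ with $z>4$. These functions span a dense subspace of $C[-3,3]$, so the general case follows. □

Let $P_N$ project onto the top $r$ eigenvectors of $\hat A$. Fix $\eta\in(0,1/4)$, and let $\Pi_N$ be the spectral projector of $S_N$ on $[(1+\eta)\sigma_N,\infty)$. The next lemma says that every direction above the spectral threshold is visible to the detector. It does not require $S_N$ to be independent of the noise.

**Lemma 8.** *For fixed $\epsilon>0$, w.o.p. every $\delta\in V$ satisfies*
$$\|P_N\delta\|^2\ge\eta\|\Pi_N\delta\|^2-\epsilon\|\delta\|^2 .$$

*Proof.* Fix a non-real $z$. Put $S_V=U^\top SU$, $B=U^\top(z-W)^{-1}U$ and $G_0=(z-W-S)^{-1}$. Since $S$ is supported on $V$, the resolvent identity gives $U^\top G_0U=(B^{-1}-S_V)^{-1}$. By Lemma 7, $B\approx g(z)I$. Also $|\operatorname{Im}(1/g(z))|\ge|\operatorname{Im}z|$. So, whatever the value of $S$,
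$$U^\top G_0U\approx(1/g(z)-S_V)^{-1}.$$

To include $\Delta$, let $J=(I+S)^{1/2}$ and $G_S=(z-S)^{-1}$. The identity
$$G_0=G_S+G_SWG_S+G_SWG_0WG_S$$
shows that $\|JG_0J\|$ is bounded by a constant depending only on $z$, whenever $\|W\|\le3$. Lemma 6 gives $J^{-1}\Delta J^{-1}\approx0$. A Neumann series therefore gives $(z-\hat A)^{-1}\approx G_0$.

For $s\ge0$, the function $1/(1/g(z)-s)$ is the Stieltjes transform of a probability measure $\nu_s$, the rank-one perturbation of $\nu$. For $s>1$, its residue shows that $\nu_s$ has an atom of mass $1-s^{-2}$ at $s+1/s$. The functions $1/(z-w)$ with $z$ non-real span a dense subspace of $C_0(\mathbb R)$. Hence, for every fixed $h\in C_0(\mathbb R)$,
$$U^\top h(\hat A)U\approx\tilde h(S_V),\qquad\tilde h(s)=\int h\,d\nu_s. \tag{9}$$

Let $\gamma=(1+\eta)+(1+\eta)^{-1}-2>0$. Choose $0\le h\le1$ with $h=1$ on $[-3,2+\gamma/2]$ and $h=0$ on $[2+\gamma,\infty)$. By Lemmas 6 and 7, w.o.p.
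$$-3I\preceq\hat A\preceq2S+(2+\gamma/2)I .$$
Since $S$ has rank at most $r$, at most $r$ eigenvalues of $\hat A$ exceed $2+\gamma/2$. Thus $P_N\succeq I-h(\hat A)$.

Finally, $1-\tilde h\ge0$ everywhere, and $1-\tilde h(s)\ge1-s^{-2}\ge\eta$ for $s\ge1+\eta$. The lemma follows from (9). □

### 5.3. Counting the mistakes

A missed anomaly adds almost all of its squared norm to directions of $S_N$ that are still below the threshold. There are only $r$ directions, which limits how often this can happen.

*Proof of Proposition 1.* The projector used on a sequence is independent of its testing part. By Lemma 5, w.o.p. no normal sequence is flagged, and every missed anomaly has $\|P\delta\|^2<2\tau$. Also, w.o.p. Lemma 8 holds with $\epsilon=\eta^2/2$ for all $N_0\le N\le L$. The rest of the argument is deterministic. If $N_*\le N_0$, there is nothing to prove.

Suppose an anomaly $\delta$ is missed when $N\ge N_0$ sequences have been retained. Since $2\tau\le2\|\delta\|^2/\lambda$, Lemma 8 gives, for large $m$,
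$$\|\Pi_N\delta\|^2\le\eta\|\delta\|^2. \tag{10}$$

Let $s_0=(1+\eta)\sigma_{N_*}$. Let $f$ equal $1$ on $[0,s_0]$, decrease linearly to $0$ at $(1+\eta)s_0$, and vanish afterwards. Put
$$\Psi(s)=\int_0^sf,\qquad\Phi_N=\operatorname{tr}\Psi(S_N).$$
The potential $\Phi_N$ is nonnegative and nondecreasing in $N$. Since $S_N$ has rank at most $r$,
$$\Phi_{N_*}\le r(1+\eta)^2\sigma_{N_*}. \tag{11}$$

Retaining the missed anomaly increases the potential by
$$\int_0^1\delta^\top f(S_N+u\delta\delta^\top)\,\delta\,du .$$
A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. So $f(S_N+u\delta\delta^\top)$ differs from $f(S_N)$ by at most $\|\delta\|^2/(\eta s_0)$, which is $o(1)$ by (5). Since $\sigma_N\le\sigma_{N_*}$, we also have $f(S_N)\succeq I-\Pi_N$. By (10), the increase is at least $(1-2\eta)\rho^2$.

At most $N_0$ anomalies are missed while $N<N_0$. Combining this with (11) and (5) gives
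$$x\le N_0+\frac{(1+\eta)^2}{1-2\eta}\cdot\frac{r\sigma_{N_*}}{\rho^2}=N_0+(1+o(1))\frac{(1+\eta)^2}{1-2\eta}\sqrt{MN_*}.$$
Choose $\eta$ small enough to complete the proof. □

## 6. CONCLUSIONS AND DISCUSSIONS

Under Assumptions 1–4, a detector that knows the feature space makes $o(1)$ errors, by Lemma 5. Not knowing it costs asymptotically $M=r^2m/(n^2\rho^4)$ errors in the worst case, whether or not labels are available. Label feedback makes this limit attainable in polynomial time. Without labels, the spectral detector attains $\sqrt{ML}$, and low-degree detectors cannot do better.

Several questions remain open.

The coupling in Lemma 6 needs likelihood ratios close to one, which is stronger than the bounded ratios assumed in [1]. We have not determined the leading constant for that larger class, or in the range $r\lambda^{-10}<n\rho^2\ll\sqrt m$.

Our lower bounds use feature spaces in general position. When the features are known to be individual symbols, the upper bounds still apply to anomalies satisfying (1), but we do not expect them to be tight.

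Finally, it would be valuable to support Theorem 2(ii) by a reduction from a standard average-case problem.
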